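# How Much of a Time Series Must Be Read to Find Its Structural Breaks? A Two-Thirds Law for VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many time points of a piecewise stationary Gaussian VAR($q$) series must be read in order to count its breaks and locate each within a quarter of the minimum spacing $\Delta$. Let $n$ be the length, $p$ the dimension and $\nu$ the smallest jump in Frobenius norm, and put
$$H=\frac{p\sqrt q}{\nu^2}+\Big(\frac{pq}{\nu^2}\Big)^{2/3}.$$
We assume spectral densities bounded above and below, and let the noise covariance vary between segments. If $p\ge2$, $\nu^2\le cp$, the number of breaks is bounded, and $\Delta$ exceeds $H+q$ by logarithmic factors, the answer is $(n/\Delta)H$ up to constants. For fixed $p$ and $\nu$, the cost per window of length $\Delta$ thus grows like $q^{2/3}$, fewer points than a single row of the lag regression contains. Reading along random arithmetic progressions attains this rate, and no adaptive procedure improves on it. For slightly smaller jumps, every schedule fixed in advance needs $q^{3/4}$ reads per window, up to logarithmic factors. With boundedly many nonzero coefficients and a fixed small jump, the cost is $\sqrt q$, again up to logarithmic factors.

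**Keywords:** Adaptive sampling; High-dimensional time series; Query complexity; Sparse rulers; Structural breaks.

## 1. Introduction

Long recordings with few structural breaks invite methods whose cost is sublinear in the length of the series. Safikhani, Bai, and Michailidis (2021), henceforth SBM, proposed such a method for vector autoregressions (VAR). Their block segmentation scheme holds the parameters fixed over blocks, which reduces the size of the optimization problem to about $\sqrt n$ in the best case. Its criterion still involves all $n$ observations. To run slower competitors on their EEG data, SBM retained one observation in 32, and noted that such thinning changes the dynamics and the jumps.

This raises a question: *how many observations does one have to look at, and which ones?* A break in a VAR model may leave the law of every single observation unchanged. The information then lies in pairs of observations at unknown lags, so the answer depends on the additive structure of the set of times that are read.

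Three lines of work are relevant. The first concerns breaks in fully observed VAR models (Wang et al. 2019; Safikhani and Shojaie 2020; Enikeeva, Klopp, and Rousselot 2023) and minimax tests for serial correlation (Butucea and Zgheib 2016; Arias-Castro et al. 2018).

The second concerns economical sampling for change points. Lu, Banerjee, and Michailidis (2017) locate mean shifts from a coarse subsample followed by local refinement. Graf and Thuot (2026) obtain upper and lower bounds for mean shifts under repeated noisy queries, including a detection cost inversely proportional to the spacing. In both cases single observations carry the signal. Castro, Lugosi, and Savalle (2014) study adaptive sensing of a correlated group of coordinates in repeated samples.

The third concerns sparse rulers, which are sets of about $\sqrt q$ points realizing every lag up to $q$ (Moffet 1968). Eldar et al. (2020) and Lawrence et al. (2020) use deterministic and random rulers to estimate a Toeplitz covariance matrix from independent replicates. The adaptive lower bound of Eldar et al. shows that, without a rank constraint, estimation in spectral norm needs a number of reads linear in the size of the matrix.

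We determine the number of reads for break detection up to constants, jointly in $n,\Delta,p,q,\nu$, under the conditions in the abstract. To our knowledge, neither the exponent $2/3$ nor the gap between random and fixed schedules has appeared before, even for testing whether one series is white noise. The main difficulty is the lower bound, since a procedure may choose each time point after seeing all earlier values. We handle this with a Poincaré inequality for adaptively revealed Gaussian vectors.

Section 2 defines the problem and Section 3 describes the algorithm. Section 4 states the results, and the appendices prove them. The article is theoretical and reports no experiments.

## 2. Model Formulation

As in SBM, the series $y_1,\dots,y_n\in\mathbb R^p$ consists of independent segments $[t_{j-1},t_j)$, where $1=t_0<t_1<\dots<t_{m_0+1}=n+1$. Segment $j$ is a stretch of a stable, stationary Gaussian process
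$$y_t=\Phi^{(1,j)}y_{t-1}+\dots+\Phi^{(q,j)}y_{t-q}+\Sigma_j^{1/2}\epsilon_t,\qquad \epsilon_t\sim N(0,I_p).$$
Write $\Phi_j=(\Phi^{(1,j)},\dots,\Phi^{(q,j)})$, $\Gamma_j(h)=\mathbb E\,y_{t+h}y_t'$ and $f_j(\omega)=\sum_h\Gamma_j(h)e^{-ih\omega}$.

A *read* reveals one vector $y_t$. A procedure may be randomized and may choose its reads adaptively. It is *reliable* on a class of models if, for every model in the class, with probability at least $0.9$ it returns $m_0$ estimates with $\max_j|\hat t_j-t_j|\le\Delta/4$. The *read complexity* $\mathcal R$ of the class is the infimum, over reliable procedures, of the worst-case expected number of reads.

Procedures know $q$ and four bounds, formalized in Section 4: the spectral bound $K\ge2$, the minimum jump $\nu$, the minimum spacing $\Delta$, and the maximum number $m$ of breaks. Throughout, $q\le n$, $2\le m\le n/\Delta$ and $0<\nu^2\le p$.

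**Notation.** Put
$$\rho=p/\nu^2\ge1,\qquad H=\rho\sqrt q+(\rho q)^{2/3}.$$
The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean, operator and Frobenius, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Positive constants $c,C$ depend only on $K$ and may change from line to line.

## 3. An Algorithm Based on Random Progressions

The exponent has a simple heuristic explanation. Suppose $k$ points are read and their $k^2$ pairs are spread evenly over $u$ randomly chosen lags. A sum of squared autocovariance differences then has signal-to-noise ratio about $k^2/(\rho q\sqrt u)$. One wants $u$ small, but $k$ points have at least $k-1$ distinct lags. Taking $u=k$ gives $k=(\rho q)^{2/3}$. Arithmetic progressions have this few lags, and random ones sample the lags fairly.

**Sampling design.** Fix a prime $Q\in(q,2q]$ and integers $1\le u\le Q$, $N\ge1$. Draw $a\in\{1,\dots,Q-1\}$ and $b\in\{0,\dots,Q-1\}$ uniformly and independently. With $s=\lceil\sqrt{u/N}\rceil$, define for $0\le l<u$ and $i\ge0$
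$$h_l=(b+al)\bmod Q,\qquad x_i=(ai\bmod Q)+Q\lfloor i/Q\rfloor,\qquad I_l=\{0\le i<sN:\ s\mid i+l\}.$$
In a block of data starting at time $o$, the design $\mathcal D(u,N)$ computes
$$\hat\Gamma_l=\frac1N\sum_{i\in I_l}y_{o+x_i+h_l}\,y_{o+x_i}',\qquad 0\le l<u.$$
This is a two-level ruler composed with a random affine map. Random hashing of rulers was used for low-rank estimation by Lawrence et al. (2020).

**Voting step.** A vote compares two blocks on the left, numbered 1 and 2, with two on the right, numbered 3 and 4. The same design is applied to all four. We form cross-product statistics in the manner of Chen and Qin (2010):
$$T_l=\langle\hat\Gamma_l^{[3]}-\hat\Gamma_l^{[1]},\ \hat\Gamma_l^{[4]}-\hat\Gamma_l^{[2]}\rangle .$$
Let $k_*=(\rho q)^{2/3}$ and $w_*=\nu^2/(2K^4)$. We use three designs $\mathcal D(u_i,N_i)$, with
$$u_0=\min(Q,\lceil k_*\rceil),\qquad u_1=\min(Q,\lceil k_*^{5/4}\rceil),\qquad u_2=Q,$$
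$$N_0=\lceil C\rho q\,u_0^{-1/2}\rceil,\qquad N_i=\lceil C\rho q\,u_i^{1/6}/u_{i-1}\rceil\quad(i=1,2).$$
Set $\tau_i=w_*u_i/(800Q)$. The vote *rejects* if $\sum_lT_l>100\tau_0$ in design 0, or if $\max_lT_l>\tau_{i-1}/2$ in design $i=1$ or $2$. Design 0 finds changes spread over many lags, and the other two find concentrated changes.

**Screening step.** Lay out blocks of length $\lceil C(q+H)\rceil$, each followed by a gap of length $\lceil Cq\log(np)\rceil$. Group them into consecutive *cells* of $2\lceil C\log n\rceil$ blocks. The length of a cell is
$$\ell\asymp\big(H+q\log(np)\big)\log n .$$
The $j$th vote between two cells uses blocks $2j-1$ and $2j$ of each, with fresh designs.

Take every $\lfloor\Delta/(20\ell)\rfloor$th cell as an *anchor*. Let $R_0=\lceil C\log(2m)\rceil$ and $R_1=\lceil C\log(2n/\Delta)\rceil$. For each $i$, take successive votes between anchors $i$ and $i+2$. Discard the pair at the first $j\in[R_0,R_1]$ for which at most half of the first $j$ votes reject. If there is no such $j$, record the midpoint of the interval spanned by the pair.

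Group recorded midpoints that lie within $\Delta/2$ of each other, and output one point $\hat t_j$ per group. Abort if the total number of votes exceeds $C(n/\Delta)\log(2m)$, or if there are more than $m$ groups.

**Bisection step.** Consider the cells within distance $\Delta/4$ of $\hat t_j$. Label the first one "same" and the last one "different." Bisect, labeling each queried cell by the majority of all its votes against the first cell. Stop at adjacent cells labeled "same" and "different," and output their common boundary $\tilde t_j$.

## 4. Optimality of the Number of Reads

We use the following assumptions.

**A1.** $K^{-1}I\preceq f_j(\omega)\preceq KI$ for all $j$ and $\omega$.

**A2.** $m_0\le m$, every segment has length at least $\Delta$, and $\|\Phi_{j+1}-\Phi_j\|_F\ge\nu$ for all $j$.

**A3.** Each $\Phi_j$ has at most $d$ nonzero entries, where $d\ge1$.

Let $\mathcal M$ be the class defined by A1–A2, and let $\mathcal M_d$ be its subclass satisfying A3. Assumption A1 is the usual spectral condition. SBM take the $\Sigma_j$ equal, out of concern that a change of noise covariance could conceal a change of coefficients. Lemma 1 shows that this cannot happen under A1, so we leave the $\Sigma_j$ free.

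**Theorem 1.** *Suppose A1–A2 hold and $\Delta\ge20\ell$. The screening step makes at most $C(n/\Delta)H\log(2m)$ reads, and the bisection step at most $CmH\log^2n$. With probability at least $0.9$, there are exactly $m_0$ estimates, and*
$$\max_j|\hat t_j-t_j|\le\Delta/4,\qquad\max_j|\tilde t_j-t_j|\le\ell .$$

The next theorem holds for all procedures, whatever their running time.

**Theorem 2.** *Suppose $p\ge2$ and $\nu^2\le cp$.*

*(a) $\mathcal R(\mathcal M)\ge c(n/\Delta)H$.*

*(b) No reliable procedure exists on $\mathcal M$ unless $\Delta\ge cH$.*

*(c) On the subclass where every $\Sigma_j=I$, the read complexity is at least $cH$.*

**Corollary 1.** *If $p\ge2$, $\nu^2\le cp$, $\Delta\ge20\ell$ and $m$ is bounded, then*
$$\mathcal R(\mathcal M)\asymp\frac n\Delta\left\{\frac{p\sqrt q}{\nu^2}+\Big(\frac{pq}{\nu^2}\Big)^{2/3}\right\}.$$
*For general $m$, the two bounds differ by a factor of order $\log(2m)$.*

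**Remark 1.** The two terms cross at $\rho=\sqrt q$, where $H\asymp q$. For fixed $p$, the formula $\sqrt q/\nu^2+q^{2/3}/\nu^{4/3}$ has the same form as the sample complexity of testing closeness of two distributions on $q$ points (Chan et al. 2014). We know of no reduction between the two problems. Here the exponent $2/3$ already arises in testing against a known white noise.

Sparsity reduces the dependence on $p$ to a logarithm. Put
$$\rho_d=(1+d^2/\nu^2)\log(2pq),\qquad H_d=\rho_d+\sqrt{q\rho_d}.$$

**Theorem 3.** *(a) On $\mathcal M_d$, Theorem 1 holds for a modified vote, with $H_d$ in place of $H$ everywhere, including in $\ell$.*

*(b) If $p\ge2$ and $\nu\le1/2$, then $\mathcal R(\mathcal M_d)\ge c(n/\Delta)(\nu^{-2}+\sqrt q/\nu)$.*

*(c) If $p\ge2$, $\nu\le c$ and $d\ge q$, then $\mathcal R(\mathcal M_d)\ge c(n/\Delta)(q/\nu^2)^{2/3}$.*

For bounded $d$ and $m$, parts (a) and (b) agree up to a factor $\log(2pq)$. Part (c) shows that the $q^{2/3}$ lower bound needs only one nonzero coefficient per lag.

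A *fixed schedule* reads a deterministic set of times. Regular thinning, periodic bursts and deterministic rulers are examples.

**Theorem 4.** *(a) If $\Delta\ge20\ell$, there is a reliable fixed schedule on $\mathcal M$ of size at most*
$$C(n/\Delta)\big(\rho\sqrt q+\rho^{1/2}q^{3/4}\big)\log(2n/\Delta).$$
*(b) If $\nu^2\le cp/\log(2q)$ and $q\ge C\log(np)$, every reliable fixed schedule on $\mathcal M$ has size at least*
$$c(n/\Delta)\,\rho^{1/2}\big(q/\log(np)\big)^{3/4}.$$

**Remark 2.** Let $p=m=2$, $\nu^2=c/\log(2q)$ and $\Delta\ge20\ell$, with $n$ polynomial in $q$. The cost per window is then $q^{3/4+o(1)}$ for fixed schedules and $q^{2/3+o(1)}$ for general procedures. Our screening step chooses its designs without looking at the data, and uses the data only to decide when to stop voting.

### 4.1. Computational Complexity Considerations

A vote forms $O(\sum_iu_iN_i)=O(H^2)$ outer products, and so takes $O(p^2H^2)$ arithmetic operations. For fixed $p,q,\nu,m$, the whole algorithm takes $O(n/\Delta+\log^2n)$ operations, including data access.

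In the same regime, SBM report a cost of about $n/b_n+b_n$ for block size $b_n$. Their Assumption A4 requires $\Delta$ to be at least of order $b_n^2$, so this cost is at least of order $n/\sqrt\Delta$. Theorems 1 and 2 show that the optimal dependence on the spacing is $n/\Delta$. Our final precision $\ell$ is coarser than the localization rates stated for full-data methods, and we make no optimality claim for it.

## 5. Concluding Remarks

The factor $n/\Delta$ in the read complexity comes from searching the series. The factor $H$ comes from the differences among the times read, and it has no counterpart for mean shifts. Three questions remain open: whether the factor $\log(2m)$ is needed, how the cost depends on $d$ between the regimes of Theorem 3, and whether a common noise covariance reduces the cost when $n/\Delta$ is large. Theorem 2(c) settles the last question only for bounded $n/\Delta$.

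## Appendix A. Technical Lemmas

**Lemma 1.** *Let two stable VAR($q$) models satisfy A1. Put $\delta=\|\Phi_2-\Phi_1\|_F$ and $D(h)=\Gamma_2(h)-\Gamma_1(h)$. Then*
$$\sum_{h=0}^q\|D(h)\|_F^2\ge\delta^2/(2K^4).$$
*Under A3, some entry of some $D(h)$ with $0\le h\le q$ has modulus at least $\delta/(2dK^2)$.*

*Proof.* Let $A_j(\omega)=I-\sum_l\Phi^{(l,j)}e^{-il\omega}$ and $B=A_1-A_2$. Integrals below are averages over $\omega$. Innovations are orthogonal to the past, so $\int\operatorname{tr}(A_jf_jB^*)=0$ for $j=1,2$. Hence
$$\int\operatorname{tr}\{(f_2-f_1)B^*A_1\}=\int\operatorname{tr}(Bf_2B^*)\ge\delta^2/K.$$
Since $A_1f_1A_1^*=\Sigma_1\preceq\Gamma_1(0)\preceq KI$, we have $\|A_1\|\le K$. Thus $B^*A_1$ has frequencies in $[-q,q]$, and its coefficients have $\ell_2$ norm at most $K\delta$. The first claim follows from Cauchy–Schwarz and $D(-h)=D(h)'$.

Under A3, at most $2d+2d^2\le4d^2$ entries of these coefficients are nonzero. Their $\ell_1$ norm is therefore at most $2dK\delta$, which gives the second claim. ∎

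**Lemma 2.** *Under A1, the joint law of the blocks of Section 3 is within total variation distance $0.01$ of the product of their marginals.*

*Proof.* The function $f_j^{-1}$ is a trigonometric polynomial of degree at most $q$, bounded by $K$. Bernstein's inequality and Taylor's formula give
$$\|f_j^{-1}(\omega+i\eta)-f_j^{-1}(\omega)\|\le K(e^{q|\eta|}-1).$$
So $f_j$ extends analytically to $|\eta|\le c/q$, with norm at most $2K$. Shifting the contour gives $\|\Gamma_j(h)\|\le2Ke^{-c|h|/q}$.

The two laws are Gaussian with covariance spectra in $[K^{-1},K]$. Their distance is thus at most $C$ times the Frobenius distance of the covariances. For gap length $g$, the square of the latter is at most $Cnpq\,e^{-cg/q}$, which is small by the choice of $g$. ∎

**Lemma 3.** *The design $\mathcal D(u,N)$ makes at most $C(N+\sqrt{uN})$ reads, in an interval of length $2N+3Q$. In a stationary block satisfying A1, and given $(a,b)$, the vector $(\hat\Gamma_l)_l$ has mean $(\Gamma(h_l))_l$ and covariance at most $(2K^2/N)I$.*

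*Proof.* The $x_i$ are distinct, the $h_l$ are distinct, and $|I_l|=N$. There are $sN\le N+\sqrt{uN}$ points $x_i$. The point $x_i+h_l$ is congruent to $b+a(i+l)$ modulo $Q$ and lies at distance less than $2Q$ from $i+l$. So it takes at most four values for each value of $i+l$. That sum is a multiple of $s$ below $sN+u$, and takes at most $N+\sqrt{uN}+1$ values. All points lie in $[0,sN+2Q)\subset[0,2N+3Q)$.

The ordered pairs $(x_i+h_l,x_i)$ are distinct. Hence $\sum_l\langle W_l,\hat\Gamma_l\rangle$ is a Gaussian quadratic form whose matrix has squared Frobenius norm $\sum_l\|W_l\|_F^2/N$. Its variance is at most $2K^2$ times this. ∎

We now develop the tools for the lower bound. Let $g$ be a standard Gaussian vector. An *adaptive revelation* is a sequence $P_1,\dots,P_k$ of mutually orthogonal projections, where $P_i$ is measurable with respect to $\mathcal F_{i-1}=\sigma(P_1g,\dots,P_{i-1}g)$. Write
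$$\Pi=\sum_iP_i,\qquad \overline W=\mathbb E(W\mid\mathcal F_k).$$

**Lemma 4.** *For every polynomial $W(g)$, $\operatorname{Var}\overline W\le\mathbb E|\Pi\,\overline{\nabla W}|^2$.*

*Proof.* By induction, given $\mathcal F_i$, the unrevealed part of $g$ is standard Gaussian on the unrevealed subspace. Given $\mathcal F_{i-1}$, the variable $W_i=\mathbb E(W\mid\mathcal F_i)$ is therefore a polynomial in the Gaussian vector $P_ig$, with gradient $P_i\mathbb E(\nabla W\mid\mathcal F_i)$. The Gaussian Poincaré inequality and Jensen's inequality give
$$\mathbb E(W_i-W_{i-1})^2\le\mathbb E|P_i\mathbb E(\nabla W\mid\mathcal F_i)|^2\le\mathbb E|P_i\overline{\nabla W}|^2 .$$
Sum over $i$. ∎

This is in the spirit of revealment inequalities (Schramm and Steif 2010) and of martingale bounds on Fourier growth (Girish et al. 2023).

For linear functionals $z_1,\dots,z_j$ of $g$, the Wick product $:\!z_1\cdots z_j\!:$ is the projection of their product on the $j$th Hermite chaos. It is multilinear and centered, and its gradient is $\sum_i(\nabla z_i):\!\prod_{l\ne i}z_l\!:$.

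**Lemma 5.** *For $1\le j\le q$ and $s$ in a finite set, let $A^j_s,B^j_s,U^j_s,V^j_s$ be deterministic matrices with $r$ rows. Put $a_s^j=A_s^jg$, and define $b_s^j,u_s^j,v_s^j$ likewise. For each $X\in\{A,B,U,V\}$, let $X^j$ stack the $X_s^j$ over $s$, and suppose that almost surely*
$$\text{(i) }\sum_jX^{j\prime}X^j\preceq I,\qquad\text{(ii) }X^j\Pi X^{j\prime}\preceq\alpha I,\qquad\text{(iii) }\sum_sX_s^j\Pi X_s^{j\prime}\preceq\beta I_r .$$
*Then $W=\sum_j\sum_{s,t}:\!\langle a^j_s,u^j_t\rangle\langle b^j_s,v^j_t\rangle\!:$ satisfies $\mathbb E\overline W^2\le576\,qr^2\alpha\beta^2$.*

*Proof.* Fix $j$ and drop it from the notation. We apply Lemma 4 coordinatewise, one degree at a time.

*Degree one.* By (iii), $\sum_s\|A_s\Pi\|_F^2\le r\beta$, so $\sum_s\mathbb E|\bar a_s|^2\le r\beta$. The same holds for $b,u,v$.

*Degree two.* Using (iii) in the first two lines and (ii) in the third,
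$$\begin{aligned}
S_1&=\sum_{s,t}\mathbb E\big(\overline{:\!\langle b_s,v_t\rangle\!:}\big)^2\le2\sum_{s,t}\mathbb E\big(|\Pi B_s'\bar v_t|^2+|\Pi V_t'\bar b_s|^2\big)\le4r\beta^2,\\
S_2&=\sum_{s,t}\mathbb E\big\|\overline{:\!a_sv_t'\!:}\big\|_F^2\le2\sum_{s,t}\mathbb E\big(\|A_s\Pi\|_F^2|\bar v_t|^2+\|V_t\Pi\|_F^2|\bar a_s|^2\big)\le4r^2\beta^2,\\
S_3&=\mathbb E\Big\|\sum_s\overline{:\!a_sb_s'\!:}\Big\|_F^2\le2r\alpha\sum_s\mathbb E\big(|\bar b_s|^2+|\bar a_s|^2\big)\le4r^2\alpha\beta.
\end{aligned}$$

*Degree three.* Let $w_t=\sum_s:\!a_s\langle b_s,v_t\rangle\!:$. Its $i$th coordinate has gradient
$$\sum_sA_s'e_i:\!\langle b_s,v_t\rangle\!:\ +\ \sum_sB_s':\!a_{s,i}v_t\!:\ +\ V_t'\sum_s:\!a_{s,i}b_s\!:.$$
Apply (ii) to the first two terms and (iii) to the third. Summing over $i$ and $t$ gives
$$\sum_t\mathbb E|\bar w_t|^2\le3(r\alpha S_1+\alpha S_2+\beta S_3)\le36r^2\alpha\beta^2.$$

*Degree four.* The gradient of $W$ is a sum of four terms of the same form, one of which is $\sum_{j,t}U_t^{j\prime}w_t^j$. By (i), the conditional expectation of this term has squared norm at most $\sum_{j,t}|\bar w^j_t|^2$. Lemma 4, with $\Pi\preceq I$, gives the bound $16\cdot36\,qr^2\alpha\beta^2$. ∎

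We also record a derivative formula. Let $0\le F\le1$ and $G(\Sigma)=\mathbb EF(y)$ for $y\sim N(0,\Sigma)$. For symmetric $U$, write $\tilde U=\Sigma^{-1/2}U\Sigma^{-1/2}$. Applying the heat equation for the Gaussian density twice gives
$$D^2G(\Sigma)[U,V]=\tfrac14\,\mathbb E\big[F(\Sigma^{1/2}g):\!(g'\tilde Ug)(g'\tilde Vg)\!:\big],\tag{1}$$
where the Wick product is of four linear factors.

The next lemma constructs the hard instances. Gaussian interpolation was used for other query lower bounds by Bansal and Sinha (2021).

**Lemma 6.** *Let $1\le r\le p/2$ and $\nu^2\le cr$. There are a white noise $\mathsf P_0$ and a random stable VAR($q$) model $\mathsf P_\theta$, both always satisfying A1, with the following properties.*

*(a) $\mathsf P_\theta$ has noise covariance $I$ and at most $r^2q$ nonzero coefficients.*

*(b) $\|\Phi(\theta)\|_F\ge\nu$ with probability at least $0.9$. The same holds for $\|\Phi(\theta)-\Phi(\tilde\theta)\|_F$, where $\tilde\theta$ is an independent copy of $\theta$.*

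*(c) Every randomized adaptive test making at most $k$ reads from a stretch of length at most $n$ satisfies*
$$|\mathbb E_\theta\mathsf P_\theta(\text{accept})-\mathsf P_0(\text{accept})|\le C\,\frac{\nu^2}{r}\,\frac{k\sqrt{\min(k,q)}}q .$$

*Proof.* **Construction.** Let $\theta_1,\dots,\theta_q$ be independent $r\times r$ matrices with independent standard normal entries. Put
$$Z_j=(\theta_j+\theta_j')/\sqrt r,\qquad Y_j=(I+Z_j^2)^{-1},\qquad X_j=Z_jY_j .$$
Then $\|X_j\|,\|Y_j\|\le1$, and a symmetric perturbation $E$ of $Z_j$ changes $X_j$ to first order by
$$Y_jEY_j-X_jEX_j.\tag{2}$$
By symmetry, $\mathbb EX_j=0$ and $\mathbb EX_j^2=\gamma I$. The mean spectral distribution of $Z_j$ has second moment at least 2 and bounded fourth moment. It therefore puts mass at least $c$ on $1\le|x|\le C$, so $\gamma\ge c$.

Let $\phi(h)=\min(h,q+1-h)/q$ and $\operatorname{cas}=\cos+\sin$. For $1\le h\le q$, define
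$$\Theta_h=\frac\varepsilon q\,\phi(h)\sum_{j=1}^q\operatorname{cas}(2\pi jh/q)X_j,\qquad\varepsilon=C\nu/\sqrt r .$$
Then $\sum_h\Theta_he^{-ih\omega}=\varepsilon\sum_j\kappa_j(\omega)X_j$, where
$$\kappa_j(\omega)=q^{-1}\sum_{h=1}^q\phi(h)\operatorname{cas}(2\pi jh/q)e^{-ih\omega}.$$
The second differences of $\phi$, extended by zero, have absolute sum $4/q$. Summation by parts therefore gives
$$|\kappa_j(\omega)|\le C\sum_\pm\big(1+q^2|\omega\pm2\pi j/q|^2\big)^{-1},$$
with distances taken on the circle. Let $n'=n+q$, and let $\operatorname{avg}$ denote the average over $\omega\in(2\pi/n')\mathbb Z_{n'}$. Then
$$\sum_j|\kappa_j(\omega)|\le C,\qquad\operatorname{avg}|\kappa_j|\le C/q.\tag{3}$$

Let $x_t$ be the first $r$ coordinates of $y_t$ and $z_t$ the next $r$. Under $\mathsf P_\theta$, set $z_t=\sum_h\Theta_hx_{t-h}+\eta_t$, where $x_t$, $\eta_t$ and the remaining coordinates are independent standard white noises. This VAR is triangular, hence stable, and (a) holds.

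We can write $y=(I+\Psi)\epsilon$, where the filter $\Psi$ has the single nonzero block $\varepsilon\sum_j\kappa_jX_j$. By (3), $\|\Psi\|\le1/4$ when $\nu^2\le cr$. The spectral density then lies between $I/2$ and $2I$.

The matrix $(\operatorname{cas}(2\pi jh/q)/\sqrt q)_{j,h}$ is orthogonal. Hence $\mathbb E\Theta_h\Theta_l'=0$ for $h\ne l$, and $\sum_h\mathbb E\Theta_h\Theta_h'=vI$ with $v\asymp\varepsilon^2$. The mean spectral density is thus the constant matrix
$$\operatorname{diag}(I_r,(1+v)I_r,I_{p-2r}).$$
Let $\mathsf P_0$ be white noise with this covariance.

**Proof of (b).** The variable $\|\Phi(\theta)\|_F/\varepsilon$ has second moment at least $cr$. By (2), it is $C/\sqrt{qr}$-Lipschitz in $\theta$, so its variance is at most $C/(qr)$. When $qr^2\ge C$, Chebyshev's inequality shows that it exceeds $c\sqrt r$ with probability at least $0.9$. In the finitely many remaining cases this holds with a smaller $c$, because the variable is almost surely positive. The same argument applies to the difference of two copies. Choosing the constant in $\varepsilon$ large proves (b).

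**Proof of (c).** We may condition on the test's internal randomness. Generate $y=(I+\Psi)\epsilon$ on the cycle $\mathbb Z_{n'}$, which leaves the law of $y_1,\dots,y_n$ unchanged. Let $\Sigma(\theta)$ be its block-circulant covariance. The mean $\Sigma_0=\mathbb E\Sigma(\theta)$ is the covariance under $\mathsf P_0$.

Let $F$ indicate acceptance, and put $\Sigma_\lambda=\Sigma_0+\lambda(\Sigma(\theta)-\Sigma_0)$. We use the Gaussian covariance identity
$$\operatorname{Cov}(\xi(\theta),\zeta(\theta))=\int_0^1\mathbb E\langle\nabla\xi(\theta),\nabla\zeta(\theta^\mu)\rangle\,d\mu,\qquad\theta^\mu=\mu\theta+\sqrt{1-\mu^2}\,\tilde\theta .$$
Applied entrywise to $DG(\Sigma_\lambda)$ and $\Sigma(\theta)$, it gives
$$\frac d{d\lambda}\mathbb EG(\Sigma_\lambda)=\lambda\int_0^1\mathbb E\sum_eD^2G(\Sigma_\lambda)[\partial_e\Sigma(\theta),\partial_e\Sigma(\theta^\mu)]\,d\mu,\tag{4}$$
where $e=(j,i,i')$ runs over the entries of $\theta$. We bound the sum in (4) for all fixed $\theta,\theta^\mu,\lambda$.

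Write $y=\Sigma_\lambda^{1/2}g$. The reads define an adaptive revelation of $g$, and $F$ is $\mathcal F_k$-measurable. If $J$ is the coordinate injection of the times read, then
$$\Pi=\Sigma_\lambda^{1/2}J(J'\Sigma_\lambda J)^{-1}J'\Sigma_\lambda^{1/2}\preceq2\Sigma_\lambda^{1/2}JJ'\Sigma_\lambda^{1/2}.\tag{5}$$

Call a real block-circulant operator with $r$-dimensional output a *$j$-filter* if its symbol has squared norm at most $C|\kappa_j(\omega)|$. With $w=\Sigma_\lambda^{-1/2}g$, the quadratic form in (1) for $\partial_e\Sigma(\theta)$ is
$$2w'(\partial_e\Psi)(I+\Psi)'w.$$
Factor $\kappa_j=|\kappa_j|^{1/2}\cdot\kappa_j|\kappa_j|^{-1/2}$, taking the second factor to be zero where $\kappa_j$ vanishes. Both factors are symbols of real filters. Now use (2) with $E=(e_ie_{i'}'+e_{i'}e_i')/\sqrt r$. The form becomes a sum of four terms
$$\pm2\varepsilon r^{-1/2}\sum_{s\in\mathbb Z_{n'}}a^j_{s,i}\,b^j_{s,i'},$$
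where $a^j$ and $b^j$ are $j$-filters applied to $g$ and do not depend on $(i,i')$. The same holds for $\theta^\mu$, with outputs $u^j$ and $v^j$.

After summing over $e$, the Wick product in (1) is a signed sum of sixteen terms $(4\varepsilon^2/r)W$, each with $W$ as in Lemma 5.

We check the conditions of that lemma, up to a constant rescaling. Condition (i) is the first bound in (3). For a $j$-filter $X^j$, the operator $T=X^j\Sigma_\lambda^{1/2}$ is again a $j$-filter, with block rows $T_s$. By (5), translation invariance and Parseval's identity,
$$\sum_sX_s^j\Pi X_s^{j\prime}\preceq2\sum_sT_sJJ'T_s'\preceq2k\operatorname{avg}T(\omega)T(\omega)^*\preceq(Ck/q)I_r .$$
The matrix $J'T'TJ$ has at most $k\times k$ blocks, each of norm at most $\operatorname{avg}\|T(\omega)\|^2\le C/q$. Its norm is also at most $\|T\|^2\le C$. Thus (ii) and (iii) hold with
$$\alpha=C\min(k,q)/q,\qquad\beta=Ck/q.$$
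Lemma 5 now gives
$$|\mathbb E\,FW|=|\mathbb E\,F\overline W|\le Cr\,k\sqrt{\min(k,q)}/q.$$
So (4) is at most $C\varepsilon^2k\sqrt{\min(k,q)}/q$ in absolute value. Integrating over $\lambda$ proves (c). ∎

## Appendix B. Proofs of the Main Results

### Proof of Theorem 1

By Lemma 2, we may treat the blocks as independent at a cost of $0.01$ in probability.

**Cost of a vote.** We have $Q\le2k_*^{3/2}$, $Q\le2u_0^3$ and $u_i/u_{i-1}\le2k_*^{1/4}$. Therefore
$$N_i\le C\rho q/\sqrt{u_0}\le CH\quad(i=0,1,2),\qquad u_0N_0\le CH^2,$$
$$u_iN_i\le Ck_*^{3/2}\,Q^{1/6}\,k_*^{1/4}\le Ck_*^2\quad(i=1,2).$$
By Lemma 3, a vote fits in its blocks and makes at most $CH$ reads.

**Error of a vote.** Suppose the left blocks lie in one segment, and the right blocks lie in the same or the next segment. Let $w_h$ be the squared Frobenius distance between the two autocovariances at lag $h$.

Condition on the designs, and put $v=4K^2/N$ for a design with $N$ pairs per lag. By Lemma 3 and independence, a sum of $u$ of the statistics $T_l$ has
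$$\text{mean }\ \mu=\sum w_{h_l},\qquad\text{variance at most }\ v^2p^2u+2v\mu.\tag{6}$$
A large constant in the $N_i$ makes $vp\sqrt{u_0}/\tau_0$ in design 0, and $vpu_i^{1/6}/\tau_{i-1}$ in design $i=1,2$, smaller than any prescribed constant.

Suppose there is no break. By Chebyshev's inequality, design 0 rejects with probability at most $0.01$. Gaussian hypercontractivity states that a polynomial of degree at most four satisfies $\|T\|_{L^6}\le25\|T\|_{L^2}$ (Janson 1997, chap. 5). Design $i=1,2$ therefore rejects with probability at most $u_i(50vp/\tau_{i-1})^6\le0.01$.

Suppose there is a break. Then $\sum_{h<Q}w_h\ge w_*$ by Lemma 1. For $l\ne l'$, the pair $(h_l,h_{l'})$ is uniform on ordered pairs of distinct residues. So in design $i$, each lag is sampled with probability $u_i/Q$, and distinct lags are nonpositively correlated.

Consider a set of lags with all $w_h\le\tau_i$ and total weight at least $w_*/2$. Its sampled weight has mean $M\ge400\tau_i$ and variance at most $\tau_iM$. The sampled weight is thus at least $200\tau_i$ with probability at least $0.99$. One of three cases must occur.

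1. Some $w_h$ exceeds $\tau_1$. Design 2 samples this lag.
2. The lags with $\tau_0<w_h\le\tau_1$ have total weight at least $w_*/2$. Design 1 samples one of them with probability at least $0.99$.
3. The lags with $w_h\le\tau_0$ have total weight at least $w_*/2$. In design 0, $\mu\ge200\tau_0$ with probability at least $0.99$.

In each case, (6) and Chebyshev's inequality show that the relevant statistic exceeds half its mean with conditional probability at least $0.99$, and the vote then rejects. So a vote errs with probability at most $0.05$.

**Screening.** There are at most $Cn/\Delta$ anchor pairs. Each spans an interval of length at most $3\Delta/20$, and at most $3m$ of them span a break.

By Hoeffding's inequality, a pair spanning no break survives $j\ge R_0$ votes with probability at most $e^{-cj}$. With probability at least $0.99$, no such pair is recorded. The expected total number of votes is at most
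$$C(n/\Delta)R_0+3mR_1\le C(n/\Delta)\log(2m),$$
where we used $m\le n/\Delta$. By Markov's inequality, the cap on votes is exceeded with probability at most $0.01$.

For each break, let $i$ be the last anchor lying wholly before it. Anchor $i+2$ lies wholly in the next segment. This pair is discarded with probability at most $\sum_{j\ge R_0}e^{-cj}\le0.01/m$.

On the intersection of these events, every recorded midpoint is within $3\Delta/40$ of a break, and every break has such a midpoint. The groups thus correspond exactly to the breaks.

**Bisection.** Take a union bound over the at most $n^2$ pairs of cells. With probability at least $0.99$, the majority is correct for every pair whose cells each lie within a segment, the two segments being equal or adjacent.

The search range for $t_j$ contains no other break. Its first cell lies before $t_j$ and its last cell lies after $t_j$. A cell containing the break may receive either label. Even so, the final "same" cell is not wholly after the break, and the final "different" cell is not wholly before it. Hence $|\tilde t_j-t_j|\le\ell$.

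Each search uses $O(\log^2n)$ votes. The failure probabilities sum to less than $0.1$. ∎

### Proof of Theorem 2

**Reduction to one window.** Divide time into $M=\lfloor n/\Delta\rfloor$ windows, each of length in $[\Delta,2\Delta)$. Take a reliable procedure of cost $R$, and a white noise $\mathsf P_0$ in the class. Under $\mathsf P_0$, some window receives at most $R/M$ expected reads. Put $k=\lfloor10R/M\rfloor$.

Define a test on this window as follows. Simulate the data outside it from $\mathsf P_0$ and run the procedure. Accept if the procedure reports no break and requests at most $k$ points in the window. Stop and reject as soon as it requests more.

Under $\mathsf P_0$, the test accepts with probability at least $0.8$. Now fill the window from a random VAR model that satisfies the conditions of the class and has $\|\Phi\|_F\ge\nu$ with probability at least $0.9$. On that event the series has one or two admissible breaks. So the test accepts with probability at most $0.2$, and the two acceptance probabilities differ by at least $0.6$.

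**(a)** Use Lemma 6 with $r=\lfloor p/2\rfloor$. It gives $k\sqrt{\min(k,q)}\ge c\rho q$. Thus $k\ge c(\rho q)^{2/3}$ and $k\ge c\rho\sqrt q$, so $R\ge cMH$.

**(b)** No test can read more than $2\Delta$ distinct points of a window. The same argument therefore applies with $k=2\Delta$.

**(c)** Compare two mixtures. In the first, the whole series follows $\mathsf P_\theta$. In the second, its two halves independently follow $\mathsf P_\theta$ and $\mathsf P_{\tilde\theta}$. All noise covariances equal $I$.

Truncate the procedure at $k=\lfloor10R\rfloor$ reads. By Lemma 6(b), the acceptance probabilities under the two mixtures differ by at least $0.6$. Apply Lemma 6(c) once to the first mixture and once to each half of the second, in order to compare both with $\mathsf P_0$. This again gives $k\ge cH$. ∎

Corollary 1 follows from Theorem 1 and Theorem 2(a).

### Proof of Theorem 3

**(a)** Use the single design $\mathcal D(Q,N)$ with $N=\lceil C\rho_d\rceil$, which makes at most $CH_d$ reads. Reject if some entry of some $\hat\Gamma^{[3]}_l-\hat\Gamma^{[1]}_l$ exceeds $\nu/(4dK^2)$ in modulus.

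Each entry of $\hat\Gamma_l$ is a Gaussian quadratic form whose matrix has Frobenius norm $N^{-1/2}$ and operator norm $1/N$. By the Hanson–Wright inequality (Rudelson and Vershynin 2013), it deviates from its mean by more than $x$ with probability at most $2e^{-cN\min(x^2,x)}$. Take $x=\nu/(10dK^2)$ and a union bound over the $2p^2Q$ entries. By Lemma 1, the vote errs with probability at most $0.05$. The rest of the proof of Theorem 1 is unchanged.

**(b)** Let $\mathsf P_0$ be standard white noise, and let $x_t,z_t$ be the first two coordinates. For $1\le h\le q$, let $\mathsf P_h$ be the model
$$z_t=\nu x_{t-h}+\sqrt{1-\nu^2}\,\eta_t,$$
with $x$, $\eta$ and the other coordinates independent standard white noises. It satisfies A1 and A3, and has $\|\Phi\|_F=\nu$. Under $\mathsf P_h$, the pairs $(x_{t-h},z_t)$ are independent, each with correlation $\nu$.

Apply the chain rule to $\mathrm{KL}(\mathsf P_0\|\mathsf P_h)$ for the transcript of a test with at most $k$ reads. A coordinate contributes only if its partner was read earlier. If the partner has value $\xi$, the contribution is at most $\nu^2(1+\xi^2)$. Summed over $h$, each value read serves as an earlier partner at most $\min(k,q)$ times. Under $\mathsf P_0$, each newly read value is standard normal. Therefore
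$$\frac1q\sum_h\mathrm{KL}(\mathsf P_0\|\mathsf P_h)\le\frac{4\nu^2k\min(k,q)}q.$$
The window reduction and Pinsker's inequality give $k\min(k,q)\ge cq/\nu^2$, which proves (b).

**(c)** Use the window reduction and Lemma 6 with $r=1$. ∎

### Proof of Theorem 4

**(a)** Use $\mathcal D(Q,\lceil C\rho\sqrt q\rceil)$ with $a=1$ and $b=0$, and reject if $\sum_lT_l>w_*/2$. By Lemma 1 and (6), this vote errs with probability at most $0.05$. By Lemma 3, it makes at most $C(\rho\sqrt q+\rho^{1/2}q^{3/4})$ reads. Run the screening step, reading the data for all $R_1$ votes of every pair in advance.

**(b)** Let $\mathsf P_0$ be standard white noise. Some window contains a set $S$ of $k$ scheduled times, where $k$ is at most $1/M$ times the size of the schedule.

Put $L=\lceil C\log(np)\rceil$ and $q'=\lfloor q/L\rfloor\ge1$. There are at most $k^2/2$ pairs in $S$. Hence the set $\Lambda$ of lags in $[1,q']$ realized by at most $k^2/q'$ pairs has size at least $q'/2$.

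*A moving-average prior.* Consider the spectral density $f=I+P$, where
$$P(\omega)=\sigma\sum_{h\in\Lambda}(\theta_he^{-ih\omega}+\theta_h'e^{ih\omega}),\qquad\sigma^2=\frac{C_1\nu^2}{p^2q'} .$$
Let the entries of the $p\times p$ matrices $\theta_h$ follow independent standard Brownian motions. Stop at time 1, or earlier if $\sup_\omega\|P\|$ reaches $1/4$.

Take a net of $e^{Cp}$ unit vectors and, by Bernstein's inequality, a net of $Cq'$ frequencies. For the unstopped process at time 1, the Gaussian maximal inequality gives
$$\mathbb E\sup_\omega\|P\|\le C\sigma\sqrt{q'(p+\log2q')}\le C\sqrt{C_1\log(2q)/\rho}.$$
By Doob's inequality and the assumption on $\nu$, early stopping has probability at most $0.01$.

The covariance on $S$ is $I+\sum_e\theta_eU_e$, with at most $p^2q'$ indices $e$. By the choice of $\Lambda$, the Gram matrix of the $U_e$ is at most $2\sigma^2(k^2/q')I$. Up to the stopping time, the same bound holds within a constant factor for the $\tilde U_e$ of (1). Since $S$ is fixed, we may apply (1) to the observations on $S$ alone. The Wick isometry gives
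$$\mathbb E\Big(\sum_e:\!(g'\tilde U_eg)^2\!:\Big)^2\le24\sum_{e,e'}\langle\tilde U_e,\tilde U_{e'}\rangle^2\le Cp^2q'(\sigma^2k^2/q')^2 .$$
This bounds the Laplacian in $\theta$ of the acceptance probability. By Itô's formula, the mean acceptance probability at the stopping time differs from that under $\mathsf P_0$ by at most
$$Ck^2/(\rho\,q'^{3/2}).\tag{7}$$

*Passing to a VAR model.* Put $\tilde f=\big(\sum_{i=0}^L(-P)^i\big)^{-1}$. Its inverse is a positive definite trigonometric polynomial of degree at most $q$. By the matrix Fejér–Riesz theorem (Dritschel and Rovnyak 2010), such a function is the inverse spectral density of a stable VAR($q$) process.

Since $\tilde f=f\,(I-(-P)^{L+1})^{-1}$, assumption A1 holds, and pointwise
$$\|\tilde f-f\|_F\le2\cdot4^{-L}\|P\|_F.$$
The laws of the window under $f$ and $\tilde f$ thus differ in total variation by at most $C\sqrt{np}\,4^{-L}\le0.01$.

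The Yule–Walker equations for $\tilde f$ give
$$\|\Phi\|_F\ge\tfrac12\|(\tilde\Gamma(1),\dots,\tilde\Gamma(q))\|_F\ge\sigma|\theta|/4 .$$
At time 1, the unstopped $|\theta|^2$ is chi-squared with at least $p^2q'/2$ degrees of freedom. For a large constant $C_1$, we therefore have $\|\Phi\|_F\ge\nu$ with probability at least $0.9$. The window reduction now forces (7) to be at least $1/2$. Hence $k\ge c\rho^{1/2}q'^{3/4}$. ∎

## References

Arias-Castro, E., Bubeck, S., Lugosi, G., and Verzelen, N. (2018), "Detecting Markov Random Fields Hidden in White Noise," *Bernoulli*, 24; arXiv:1504.06984.

Bansal, N., and Sinha, M. (2021), "$k$-Forrelation Optimally Separates Quantum and Classical Query Complexity," *STOC*.

Butucea, C., and Zgheib, R. (2016), "Sharp Minimax Tests for Large Toeplitz Covariance Matrices With Repeated Observations," *Journal of Multivariate Analysis*, 146; arXiv:1506.01557.

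Castro, R. M., Lugosi, G., and Savalle, P.-A. (2014), "Detection of Correlations With Adaptive Sensing," *IEEE Transactions on Information Theory*, 60; arXiv:1311.5366.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014), "Optimal Algorithms for Testing Closeness of Discrete Distributions," *SODA*.

Chen, S. X., and Qin, Y.-L. (2010), "A Two-Sample Test for High-Dimensional Data With Applications to Gene-Set Testing," *The Annals of Statistics*, 38.

Dritschel, M. A., and Rovnyak, J. (2010), "The Operator Fejér–Riesz Theorem," in *A Glimpse at Hilbert Space Operators*, Birkhäuser.

Eldar, Y. C., Li, J., Musco, C., and Musco, C. (2020), "Sample Efficient Toeplitz Covariance Estimation," *SODA*; arXiv:1905.05643.

Enikeeva, F., Klopp, O., and Rousselot, M. (2023), "Change Point Detection in Low-Rank VAR Processes," arXiv:2305.00311.

Girish, U., Sinha, M., Tal, A., and Wu, K. (2023), "Fourier Growth of Communication Protocols for XOR Functions," *FOCS*.

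Graf, M., and Thuot, V. (2026), "The Sample Complexity of Multiple Change Point Identification Under Bandit Feedback," arXiv:2605.13252.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

Lawrence, H., Li, J., Musco, C., and Musco, C. (2020), "Low-Rank Toeplitz Matrix Estimation via Random Ultra-Sparse Rulers," *ICASSP*; arXiv:1911.08015.

Lu, Z., Banerjee, M., and Michailidis, G. (2017), "Intelligent Sampling and Inference for Multiple Change Points in Extremely Long Data Sequences," arXiv:1710.07420.

Moffet, A. (1968), "Minimum-Redundancy Linear Arrays," *IEEE Transactions on Antennas and Propagation*, 16.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18.

Safikhani, A., Bai, Y., and Michailidis, G. (2021), "Fast and Scalable Algorithm for Detection of Structural Breaks in Big VAR Models," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2021.1950005.

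Safikhani, A., and Shojaie, A. (2020), "Joint Structural Break Detection and Parameter Estimation in High-Dimensional Non-Stationary VAR Models," *Journal of the American Statistical Association*; arXiv:1711.07357.

Schramm, O., and Steif, J. E. (2010), "Quantitative Noise Sensitivity and Exceptional Times for Percolation," *Annals of Mathematics*, 171.

Wang, D., Yu, Y., Rinaldo, A., and Willett, R. (2019), "Localizing Changes in High-Dimensional Vector Autoregressive Processes," arXiv:1909.06359.
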